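\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\hra}{\hookrightarrow}
\newcommand{\wand}{\mathrel{-\mkern-6mu*}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\SLN}{\mathsf{SLN}}
\newcommand{\WSO}{\mathsf{WSO}}
\newcommand{\Tower}{\mathsf{Tower}}
\newcommand{\Br}{\mathsf{Br}}
\newcommand{\Mk}{\mathsf{Mk}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Row}{\mathsf{Row}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Eq}{\mathsf{Eq}}

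\title{Encoding Arithmetic in Intuitionistic Separation Logic:\\
A Dichotomy by the Finite Cover Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ito and Tatsuta proved that first-order logic with the intuitionistic
points-to predicate, zero and successor has a $\Pi^0_1$-complete validity
problem. Their connectives are classical. We ask how much arithmetic can be
encoded when implication is intuitionistic as well, so that it ranges over
the finite extensions of the heap. With zero and successor, validity becomes
decidable and $\Tower$-complete, with or without the separating conjunction
and the magic wand. With the order on the natural numbers, every arithmetical
formula can be encoded. The dividing line is Keisler's finite cover property.
Over an infinite structure without this property, every formula is equivalent
to a finite disjunction of symbolic heaps with first-order pure parts. Over a
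structure with it, the logic expresses all of weak second-order logic, using
one-field cells and no separating connectives. Validity is decidable exactly
when the structure has a decidable theory and lacks the finite cover property
with computable bounds. The logics considered have no inductive predicates or
propositional variables.
\end{abstract}

\section{Introduction}

Separation logic has two standard semantics. In the classical one, an
implication is evaluated in the current heap. In the intuitionistic one
\cite{Rey00,IO01}, it is evaluated in all extensions of the current heap, and
so an assertion stays true when more memory is allocated. Under either
semantics, reasoning about low-level programs calls for arithmetic on
addresses, and one would like to know how much arithmetic a decision procedure
can tolerate.

For the classical semantics the answer is very little. Ito and Tatsuta
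\cite{IT26} studied the fragment $\SLN$, which has first-order quantifiers,
equality, $0$, the successor $s$, and the predicate $t\hra u$, meaning that
the cell at address $t$ contains $u$. They translated the $\Pi^0_1$ formulas
of arithmetic into $\SLN$, showed that their translation fails for
$\Sigma^0_1$ formulas, and proved that validity is $\Pi^0_1$-complete. The
predicate $\hra$ is the points-to predicate of the intuitionistic semantics,
but the connectives of $\SLN$ are classical. What happens to the encoding when
the connectives are intuitionistic too?

In this paper we show that no effective encoding survives. Intuitionistic
validity in $\SLN$, with implication as a primitive connective, is decidable
and $\Tower$-complete. This remains true when the separating conjunction $*$
and the magic wand $\wand$ are added with no restriction on nesting or
quantifiers (Theorem~\ref{thm:tower}). Validity is also decidable over
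$(\mathbb Z,0,1,+)$ and over the complex field. Comparison of addresses has
the opposite effect. Over $(\bN,\le)$, every arithmetical formula, at every
level of the hierarchy, is equivalent to an intuitionistic formula without $*$
or $\wand$ (Corollary~\ref{cor:PA}). Classical validity for the same syntax is
only $\Pi^0_1$.

These results are instances of a dichotomy for arbitrary infinite structures
$\cM$ of addresses. If $\cM$ does not have the finite cover property of
Keisler \cite{Kei67}, then each formula is equivalent to a finite disjunction
of symbolic heaps, whose pure parts are first-order formulas of $\cM$
(Theorem~\ref{thm:nf}). If $\cM$ has the property, then weak second-order
logic over $\cM$ translates into the fragment without $*$ and $\wand$
(Theorem~\ref{thm:wso}). Validity is decidable if and only if $\cM$ has a
decidable theory and lacks the finite cover property with computable bounds
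(Theorem~\ref{thm:criterion}).

The proofs turn on one observation. Suppose that each instance $A(a)$ of a
formula is witnessed by a few cells. A heap then satisfies $\forall xA$ when
the sets of instances witnessed by its small subheaps cover the universe. If
such covers always have small subcovers, then $\forall xA$ is again witnessed
by a few cells, and the same argument handles $\to$ and $\wand$. Otherwise
there are arbitrarily large covers in which each member has a point of its
own. A table listing such a cover cannot be enlarged without creating a
visible error, so data stored in it are protected against heap extensions.
The main technical step is to store these tables in one-field cells, over an
arbitrary structure, next to arbitrary cells that are already present.

The undecidability results closest to ours concern the classical semantics.
Two-field cells give undecidability without arithmetic or separating
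connectives \cite{CYO01}. With one field, the magic wand gives the expressive
power of weak second-order logic \cite{BDL12}. With linear integer arithmetic,
the $\exists^*\forall^*$ fragment is already undecidable \cite{RIS17,HVW17}.
The results of \cite{BK14} rely on propositional variables, which are absent
here.

Known decidable classical fragments restrict the syntax. They omit quantifiers
\cite{CYO01,CGH05}, or they allow one field and either omit the wand
\cite{BDL12} or require prenex form \cite{EIP18}. We know of no earlier
decision procedure for the unrestricted first-order intuitionistic language,
even without arithmetic, and of no earlier connection between separation logic
and the finite cover property.

Several ingredients come from earlier work. Bounding the heaps over which the
wand ranges, and coding bounded heaps by tuples, are the methods of
\cite{CYO01,CGH05} for quantifier-free formulas. Marking a location by its
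number of predecessors is used in \cite{BDL12}. Replacing falsity by an error
formula is the idea of Friedman's translation \cite{Fri78}. In model theory,
Baldwin and Kueker \cite{BK80} related the finite cover property to the
elimination of Ramsey quantifiers. Braunfeld and Laskowski \cite{BL21} code
graphs by overlaying structures that are not definable from unary predicates,
which is close in spirit to our Section~\ref{sec:store}.

Section~\ref{sec:covers} introduces covers, and Section~\ref{sec:logic}
defines the logic. Section~\ref{sec:nf} translates formulas into symbolic
heaps. Section~\ref{sec:store} shows how to store tables.
Section~\ref{sec:wso} translates weak second-order logic and derives the
decidability criterion. Section~\ref{sec:tower} proves $\Tower$-completeness
for $\SLN$, and Section~\ref{sec:concl} gives concluding remarks.

\section{Address structures and covers}\label{sec:covers}

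This section fixes the structures that we consider and recalls the finite
cover property.

Throughout, $\cM$ is a structure with infinite universe $M$, in a computable
first-order language with equality. Its first-order formulas are called
\emph{pure}. We write $\cS$ for $(\bN,0,s)$ and $\overline n$ for the numeral
$s^n(0)$. \emph{True arithmetic} is the first-order theory of
$(\bN,0,s,+,\times,\le)$.

\begin{defi}[Cover bound]
Let $\psi(\bar x;\bar y)$ be pure. A \emph{cover} for $\psi$ is a finite set
$Y\subseteq M^{|\bar y|}$ such that for every $\bar a\in M^{|\bar x|}$ there
is $\bar b\in Y$ with $\psi(\bar a;\bar b)$. A number $N\ge1$ is a \emph{cover
bound} for $\psi$ if every cover contains a cover of size at most $N$.

The structure $\cM$ has the \emph{finite cover property} if some
$\psi(x;\bar y)$, with $x$ a single variable, has no cover bound. It has
\emph{computable cover bounds} if an algorithm returns a cover bound for every
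such $\psi(x;\bar y)$.
\end{defi}

This is Keisler's definition, stated for the negated formula. The next lemma
passes from single variables to tuples. It is known
\cite[Section~II.4]{She90}, and we give the proof because we need it to be
effective.

\begin{lem}\label{lem:tuples}
If $\cM$ does not have the finite cover property, every pure
$\psi(\bar x;\bar y)$ has a cover bound. If $\cM$ has computable cover bounds,
such a bound can be computed from $\psi$.
\end{lem}

\begin{proof}
We use induction on $|\bar x|$. Write $\bar x=x\bar x'$. Let $N_1$ be a cover
bound for $\psi(x;\bar x'\bar y)$, and let $N_2$ be one for
\[
\psi'(\bar x';\bar y_1\ldots\bar y_{N_1})\equiv
\forall x\bigvee_{i\le N_1}\psi(x\bar x';\bar y_i).
\]
If $Y$ is a cover for $\psi(\bar x;\bar y)$, then $Y^{N_1}$ is a cover for
$\psi'$. A subcover of size at most $N_2$ mentions at most $N_1N_2$ members of
$Y$, and these form a cover for $\psi$.
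\end{proof}

\begin{exa}\label{ex:nfcp}
The structures $(\bN,=)$, $\cS$, $(\mathbb Z,0,1,+)$ and
$(\mathbb C,0,1,+,\times)$ have decidable theories and computable cover
bounds. Indeed, their quantifier elimination procedures (with congruences in
the case of $\mathbb Z$) yield from $\psi(x;\bar y)$ a number $d$ and a
partition of $M$ into $q$ infinite parts with the following property. In each
part, each instance $\psi(x;\bar b)$ either holds at no more than $d$ points
or fails at no more than $d$ points. The parts are residue classes for
$\mathbb Z$, and $q=1$ in the other cases. A cover is finite, so for each part
it contains an instance of the second kind. Hence $q(d+1)$ is a cover bound.
\end{exa}

\begin{exa}\label{ex:fcp}
Every infinite linear order has the finite cover property. Take
\[
\psi(x;y_1y_2y_3y_4)\equiv x<y_1\vee y_2\le x\vee(y_3\le x\wedge x<y_4).
\]
For $b_0<\dots<b_n$, the tuples $(b_0,b_n,b_i,b_{i+1})$ with $i<n$ form a
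cover, and only the $i$-th of them covers $b_i$.
\end{exa}

\emph{Weak second-order logic} $\WSO(\cM)$ extends the pure formulas with
atoms $X(\bar t)$ and with quantifiers over finite relations $X$ of any
positive arity. True arithmetic reduces to the $\WSO$ theory of every infinite
structure: represent numbers by finite sets, and define equality, sums and
products by the existence of bijections.

\section{Intuitionistic separation logic $\SL(\cM)$}\label{sec:logic}

We now give the syntax and the intuitionistic semantics of
\cite{Rey00,IO01}, for one-field cells over $\cM$.

The formulas of $\SL(\cM)$ are
\[
A::=P\mid t\hra u\mid\bot\mid A\wedge A\mid A\vee A\mid A\to A\mid
\exists xA\mid\forall xA\mid A*A\mid A\wand A,
\]
where $P$ is a pure atom and $t,u$ are terms. We write $\neg A$ for
$A\to\bot$ and $\top$ for $\neg\bot$. A formula is \emph{plain} if it contains
neither $*$ nor $\wand$. By $\SLN$ we mean the plain formulas of $\SL(\cS)$.
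This is the syntax of \cite{IT26}, except that implication is primitive, as is
usual in intuitionistic logic.

A \emph{heap} is a finite partial function from $M$ to $M$, identified with
its set of \emph{cells} $(a,h(a))$. We write $h_1\uplus h_2$ for the union of
heaps with disjoint domains. For a variable assignment $\sigma$, the forcing
relation is defined by
\[
\begin{array}{lcl}
\sigma,h\Vdash P&\text{iff}&P\text{ is true in $\cM$ under }\sigma,\\
\sigma,h\Vdash t\hra u&\text{iff}&(\sigma(t),\sigma(u))\in h,\\
\sigma,h\Vdash A\to B&\text{iff}&\text{for all heaps }h'\supseteq h,\
 \sigma,h'\Vdash A\text{ implies }\sigma,h'\Vdash B,\\
\sigma,h\Vdash A*B&\text{iff}&\sigma,h_1\Vdash A\text{ and }
 \sigma,h_2\Vdash B\text{ for some }h_1\uplus h_2=h,\\
\sigma,h\Vdash A\wand B&\text{iff}&\sigma,h'\Vdash A\text{ implies }
 \sigma,h\uplus h'\Vdash B\text{ whenever }h\uplus h'\text{ is defined}.
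\end{array}
\]
No heap forces $\bot$. The clauses for $\wedge,\vee,\exists,\forall$ are the
classical ones at the same heap, with quantifiers ranging over $M$. We omit
$\sigma$ when it is understood.

A formula is \emph{valid} if it is forced by all $\sigma,h$. Two formulas are
\emph{equivalent} if they are forced by the same pairs $\sigma,h$. Two facts
follow by induction on formulas. First, forcing is \emph{persistent}: if
$h\Vdash A$ and $h\subseteq h'$, then $h'\Vdash A$. Second, a pure formula is
forced exactly when it is true in $\cM$.

\begin{exa}
The translation of \cite{IT26} uses a hypothesis $H$, which demands that
wherever a tag and two operands of an addition occupy three consecutive cells,
the next cell holds their sum. No heap forces $H$, because an extension can
add three such cells without the fourth.
\end{exa}

\section{Translation of $\SL(\cM)$ into symbolic heaps}\label{sec:nf}

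Throughout this section, $\cM$ does not have the finite cover property. We
first bound the number of cells needed to force a formula. The normal form and
the decision procedure then follow.

\begin{defi}[Width]
A number $w\ge1$ is a \emph{width} of $A$ if, whenever $\sigma,h\Vdash A$,
there is $g\subseteq h$ with $|g|\le w$ and $\sigma,g\Vdash A$.
\end{defi}

For example, $\forall x\exists a(a\ne x\wedge a\hra0)$ has width $2$ over
$\cS$. Over $(\bN,\le)$, by contrast, the formula
$\forall x(x\le y\to\exists z\,x\hra z)$ has no width.

An \emph{$n$-code} is a tuple $g=(a_i,b_i,e_i,e'_i)_{1\le i\le n}$. It denotes
the relation $\{(a_i,b_i):e_i=e'_i\}$, which we also call $g$. Each binary
relation of size at most $n$ has an $n$-code, and the concatenation $fg$
denotes $f\cup g$. Functionality, inclusion and disjointness of domains are
expressed on codes by pure formulas of polynomial length.

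The next lemma constructs widths together with pure descriptions of forcing on
small heaps. Each construction uses the other.

\begin{lem}\label{lem:width}
For every formula $A(\bar z)$ of $\SL(\cM)$ there are
\begin{enumerate}
\item pure formulas $A^{[n]}(g,\bar z)$, for $n\ge0$, such that for every
$n$-code $g$ of a heap, $A^{[n]}(g,\sigma(\bar z))$ is true if and only if
$\sigma,g\Vdash A$;
\item a width $w(A)$.
\end{enumerate}
Both can be computed if $\cM$ has computable cover bounds.
\end{lem}

\begin{proof}
We use induction on $A$, and we suppress $\bar z$ where possible.

\emph{Case 1: $A$ is an atom or $\bot$.} Put $w(A)=1$. Let
$(t\hra u)^{[n]}$ be $\bigvee_i(e_i=e_i'\wedge a_i=t\wedge b_i=u)$, and let
$A^{[n]}$ be $A$ otherwise.

\emph{Case 2: $A$ is $B\wedge C$, $B\vee C$, $\exists xB$ or $B*C$.} The
operation $(\cdot)^{[n]}$ commutes with $\wedge,\vee,\exists$, and
\[
(B*C)^{[n]}(g)\equiv\exists g_1g_2\,
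\bigl(g=g_1\uplus g_2\wedge B^{[n]}(g_1)\wedge C^{[n]}(g_2)\bigr),
\]
where $g_1,g_2$ are $n$-codes and the equation is between the denoted
relations. By persistence, $w(B)+w(C)$ is a width for the binary connectives,
and $w(B)$ is a width for $\exists xB$.

\emph{Case 3: $A\equiv\forall xB$.} Put $A^{[n]}\equiv\forall xB^{[n]}$. Let
$k=w(B)$, and let $N$ be a cover bound for $B^{[k]}(x;g\bar z)$. Suppose
$\sigma,h\Vdash A$. Choose one $k$-code $g$ for each subheap of $h$ of size at
most $k$. Since $k$ is a width of $B$, the tuples $(g,\sigma(\bar z))$ form a
cover. Take a subcover of size at most $N$. By persistence, the union of its
heaps forces $B$ for every value of $x$. So we may put $w(A)=Nk$.

\emph{Case 4: $A$ is $B\to C$ or $B\wand C$.} Let $k=w(B)$ and $l=w(C)$. Say
that a relation $f$ \emph{fits} a heap $h$ if $f\cup h$ is a function and, in
the case of $\wand$, the two domains are disjoint. For $|f|\le k$, let
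$\Theta(f,h)$ be the statement
\[
\text{if $f$ fits $h$ and $f\Vdash B$, then $f\cup h\Vdash C$.}
\]
We claim that
\begin{equation}\label{eq:imp}
h\Vdash A\quad\text{iff}\quad\Theta(f,h)\text{ holds for all $f$ with }|f|\le k.
\end{equation}
For the only-if direction, apply the forcing clause to $f\cup h$ in the case
of $\to$, and to $f$ in the case of $\wand$. For the if direction, let
$h'\Vdash B$ be a heap considered in the forcing clause. It has a subheap
$f\Vdash B$ with $|f|\le k$, and $f$ fits $h$. Then $f\cup h\Vdash C$, and
hence $h'\cup h\Vdash C$.

For a $k$-code $f$ and an $n$-code $g$ of a heap, $\Theta(f,g)$ is expressed
by the pure formula
\[
\theta_n(f;g\bar z)\equiv
\bigl((f\text{ fits }g)\wedge B^{[k]}(f)\bigr)\to C^{[k+n]}(fg).
\]
By \eqref{eq:imp}, we may put $A^{[n]}\equiv\forall f\,\theta_n$.

It remains to find a width. The statement $\Theta(f,h)$ is preserved when $h$
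grows, because a relation that fits a heap fits its subheaps. Moreover, if
$\Theta(f,h)$ holds, then $\Theta(f,g)$ holds for some $g\subseteq h$ with
$|g|\le l$. To see this, take $g=\emptyset$ if $f$ is not a heap forcing $B$.
If $f$ is such a heap but does not fit $h$, take one cell of $h$ that
conflicts with $f$. Otherwise take $g'\cap h$, where $g'\subseteq f\cup h$
forces $C$ and $|g'|\le l$.

Let $N$ be a cover bound for $\theta_l(f;g\bar z)$, given by
Lemma~\ref{lem:tuples}. If $\sigma,h\Vdash A$, the subheaps of $h$ of size at
most $l$ yield a cover for $\theta_l$, as in Case 3. The union $h_0$ of the
heaps in a subcover of size at most $N$ satisfies $\Theta(f,h_0)$ for all $f$.
By \eqref{eq:imp}, $h_0\Vdash A$. So we may put $w(A)=Nl$.
\end{proof}

A \emph{symbolic heap} is a formula
$\exists\bar a\bar b\,(\pi\wedge(a_1\hra b_1*\dots*a_n\hra b_n))$ with $\pi$
pure and $n\ge0$. The empty separating conjunction is $\top$.

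\begin{thm}\label{thm:nf}
If $\cM$ does not have the finite cover property, every formula of $\SL(\cM)$
is equivalent to a finite disjunction of symbolic heaps. If, in addition,
$\cM$ has computable cover bounds and a decidable theory, then validity in
$\SL(\cM)$ is decidable.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:width} and persistence, $A$ is equivalent to
\[
\bigvee_{n\le w(A)}\exists\bar a\bar b\,
\Bigl(A^{[n]}\bigl((a_i,b_i,a_i,a_i)_{1\le i\le n}\bigr)\wedge
(a_1\hra b_1*\dots*a_n\hra b_n)\Bigr).
\]
Also, $A$ is valid if and only if the empty heap forces it under every
assignment. This holds if and only if the pure sentence
$\forall\bar z\,A^{[0]}$ is true.
\end{proof}

In particular, validity is decidable over the four structures of
Example~\ref{ex:nfcp}.

\begin{rem}
The proof is unchanged if each cell holds a fixed number of values, since each
$b_i$ in a code simply becomes a tuple. Thus first-order logic with a
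two-field points-to predicate, which is undecidable classically \cite{CYO01},
is decidable intuitionistically over these four structures.
\end{rem}

\section{Storing tables in a heap}\label{sec:store}

In this section we show how to write a finite set of tuples into a heap. In
\cite{IT26}, the cells of a table entry are held together by the successor
function. We first find a substitute for the successor. We then define
formulas that read a table, and prove that a new table can be written with
only a controlled effect on the old ones.

Let $\psi(x;\bar y)$ be pure with $|\bar y|=k$, and let $G\subseteq M$ be
finite. Write $u\sim_Gv$ if $\psi(u;\bar g)\leftrightarrow\psi(v;\bar g)$ for
all $\bar g\in G^k$. This relation has at most $2^{|G|^k}$ classes on
$M\setminus G$.

\begin{defi}[Base]
A finite set $G$ is a \emph{base} for $\psi$ if
$\psi(u;\bar c)\leftrightarrow\psi(v;\bar c)$ whenever $u,v\notin G$,
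$u\sim_Gv$, and neither $u$ nor $v$ occurs in $\bar c\in M^k$. A base is
\emph{proper} if all classes of $\sim_G$ on $M\setminus G$ are infinite.
\end{defi}

\begin{lem}\label{lem:base}
If $\psi$ has a base, it has a proper base. If $G$ is a proper base, then
$|G|+(k+1)2^{|G|^k}$ is a cover bound for $\psi$.
\end{lem}

\begin{proof}
Add the finite classes to a given base. By the defining property of a base,
this splits none of the remaining classes, so the result is a proper base.

Now let $G$ be proper and let $Y$ be a cover. In each class, choose an element
that occurs in no tuple of $Y$, and a tuple $\bar c\in Y$ that covers it. Then
$\bar c$ covers the whole class, except possibly for the entries of $\bar c$.
So $k+1$ tuples suffice for each class, and $|G|$ more suffice for $G$.
\end{proof}

For the rest of the section, we assume that \emph{some pure formula has no
base}. By Lemma~\ref{lem:base}, this holds whenever $\cM$ has the finite cover
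property. The next lemma supplies pairs of new tuples that are linked to each
other and to nothing old.

\begin{lem}\label{lem:link}
There are a pure formula $L(\bar x,\bar y,\bar w)$, with $|\bar x|=4$ and
$|\bar y|=m\ge1$, and a tuple $\bar p$ with the following property. For every
finite $G\subseteq M$ there are $\bar\alpha,\bar\beta$ such that
\begin{enumerate}
\item the entries of $\bar\alpha\bar\beta$ are distinct and lie outside $G$;
\item $L(\bar\alpha,\bar\beta,\bar p)$ is true;
\item $L(\bar\alpha,\bar g,\bar q)$ and $L(\bar g',\bar\beta,\bar q)$ are false
for all tuples $\bar g,\bar g',\bar q$ from $G$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\psi$ have no base. Choose $u_i,v_i,\bar c_i$ for $i\in\bN$ as follows.
Let $G_i$ be the set of all elements chosen before step $i$. As $G_i$ is not a
base, there are $u_i\sim_{G_i}v_i$ outside $G_i$ and a tuple $\bar c_i$
containing neither, such that
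$\psi(u_i;\bar c_i)\wedge\neg\psi(v_i;\bar c_i)$.

Pass to a subsequence in which all $\bar c_i$ satisfy the same equalities
between coordinates, and each coordinate is either constant or never repeats a
value. Let $\bar p$ list the constant coordinates. Let $\bar d_i$ list the
other coordinates of $\bar c_i$ without duplicates, and put
$\bar e_i=(u_i,v_i)$. The entries of $\bar e_i\bar d_i$ are distinct, and each
element of $M$ occurs in only finitely many of these tuples.

Let $\chi(uv,\bar d,\bar w)$ be $\psi(u;\bar c)\wedge\neg\psi(v;\bar c)$, where
$\bar c$ is assembled from $\bar d,\bar w$ in the way that $\bar c_i$ is
assembled from $\bar d_i,\bar p$. Then
\begin{equation}\label{eq:tri}
\chi(\bar e_j,\bar d_j,\bar p)\text{ is true, and }
\chi(\bar e_j,\bar d_i,\bar p)\text{ is false for }i<j.
\end{equation}
In particular, the tuples $\bar d_i$ are nonempty. Define
\[
L(\bar e\bar e',\bar d\bar d',\bar w)\equiv
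\chi(\bar e,\bar d,\bar w)\wedge\neg\chi(\bar e',\bar d,\bar w)
\wedge\neg\chi(\bar e,\bar d',\bar w).
\]
Given $G$, take infinitely many indices $i$ whose tuples $\bar e_i\bar d_i$
are pairwise disjoint and avoid $G$. Colour $i$ by the truth values of
$\chi(\bar e_i,\bar g,\bar q)$ and $\chi(\bar g',\bar d_i,\bar q)$ for all
$\bar g,\bar g',\bar q$ from $G$. There are finitely many colours, so some
$i<j<l$ have the same colour. Put $\bar\alpha=\bar e_j\bar e_l$ and
$\bar\beta=\bar d_j\bar d_i$. Then (1) holds by the choice of indices, (2)
holds by \eqref{eq:tri}, and (3) holds because the colours agree.
\end{proof}

Fix $L$, $m$ and $\bar p$, and fix a row length $K\ge1$. A row
$(t_1,\dots,t_K)$ will be stored as a list of $K$ tuples leading to a root
$r$. The $i$-th tuple is linked by $L$ to the beginning of another list, which
leads to $t_i$. The head of each list carries a mark. New pointers to old
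elements can complete marks by accident, so we use marks of increasing
strength.

\begin{defi}[Reading a table]\label{def:read}
A \emph{handle} is a tuple $\bar r=(r,\bar w)$ with $|\bar w|=|\bar p|$. Let
$\exists^{\ge n}$ abbreviate the existence of $n$ distinct witnesses. For
$j\ge0$, define the plain formulas
\begin{align*}
\Br_0(y)&\equiv\top,\qquad
\Br_{j+1}(y)\equiv\exists^{\ge2}z\,(z\hra y\wedge\Br_j(z)),\\
\Mk_j(y)&\equiv\exists^{\ge3}z\,(z\hra y\wedge\Br_j(z)),\\
\Path_j(z_1\ldots z_n;z)&\equiv\Mk_j(z_1)\wedge z_1\hra z_2\wedge\dots\wedge
 z_{n-1}\hra z_n\wedge z_n\hra z,\\
\Row_j(r,\bar w;t_1\ldots t_K)&\equiv\exists\bar x_1\ldots\bar x_K\Bigl(
 \Path_j(\bar x_1\ldots\bar x_K;r)\\
&\qquad\wedge\bigwedge_{i\le K}\exists\bar y\bar z\,
 \bigl(L(\bar x_i,\bar y,\bar w)\wedge\Path_j(\bar y\bar z;t_i)\bigr)\Bigr),
\end{align*}
where $|\bar x_i|=4$, $|\bar y|=m$ and $|\bar z|=4K$. Put
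$S^h_j(\bar r)=\{\bar t\in M^K:h\Vdash\Row_j(\bar r;\bar t)\}$.
\end{defi}

The entries of the tuples in $S^h_j(\bar r)$ lie in the range of $h$, so
$|S^h_j(\bar r)|\le|h|^K$. This set grows with $h$. It shrinks as $j$ grows,
because $\Br_{j+1}$ implies $\Br_j$.

The next lemma says that any finite table can be written, at the cost of one
level of strength for the tables already present.

\begin{lem}\label{lem:write}
Let $h$ be a heap, let $F\subseteq M$ and $S\subseteq M^K$ be finite, and let
$\delta\ge0$. There are a heap $h'\supseteq h$ and a handle $\bar r$ such that
\begin{enumerate}
\item $S^{h'}_j(\bar r)=S$ for all $j\le\delta$;
\item $S^{h'}_{j+1}(\bar q)\subseteq S^h_j(\bar q)$ for all $j$ and all handles
$\bar q$ with entries in $F$.
\end{enumerate}
\end{lem}

\begin{proof}
Call an element \emph{old} if it occurs in $h$, $F$, $S$ or $\bar p$. Choose
an element $r$ and, for $\rho\in S$ and $1\le i\le K$, tuples
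$\bar\gamma_{\rho i}$ of length $4K$. All these elements are to be distinct
and not old. Next choose the pairs $\bar\alpha_{\rho i},\bar\beta_{\rho i}$
one after another by Lemma~\ref{lem:link}. Each time, take for $G$ the old
elements together with everything chosen so far. Applying
Lemma~\ref{lem:link}(3) to the later of two pairs gives
\begin{equation}\label{eq:match}
L(\bar\alpha_{\rho i},\bar\beta_{\rho'i'},\bar p)\quad\text{iff}\quad
(\rho,i)=(\rho',i').
\end{equation}

We obtain $h'$ by adding the following lists, in which each element points to
the next. For $\rho\in S$, the \emph{short list}
$\bar\alpha_{\rho1}\ldots\bar\alpha_{\rho K}$ has length $4K$, and its last
element points to $r$. For $\rho\in S$ and $i\le K$, the \emph{long list}
$\bar\beta_{\rho i}\bar\gamma_{\rho i}$ has length $m+4K$, and its last
element points to the $i$-th entry of $\rho$. For each list we also add three
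complete binary trees of depth $\delta$ on unused elements. In these trees,
children point to their parents and the three roots point to the head of the
list. The element $r$ stays unallocated. Put $\bar r=(r,\bar p)$.

We make three observations about $h'$.
\begin{itemize}
\item[(a)] A path that starts at an old element is a path of $h$, and all its
elements are old.
\item[(b)] The heads of the new lists satisfy $\Mk_j$ for $j\le\delta$. No
other allocated element that is not old satisfies any $\Mk_j$.
\item[(c)] If $c$ is old and $h'\Vdash\Mk_{j+1}(c)$, then $h\Vdash\Mk_j(c)$.
\end{itemize}
Observation (a) holds because no old address was newly allocated. In (b), the
other elements have at most two predecessors. For (c), a predecessor of $c$
that is not old is the last element of a long list. It has exactly one
predecessor, so it fails $\Br_l$ for all $l\ge1$. Induction on $j$ now shows,
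for all old $c$, that $h'\Vdash\Br_{j+1}(c)$ implies $h\Vdash\Br_j(c)$. The
case $j=0$ is trivial, and for $j\ge1$ the two witnesses must be old. The
three witnesses of $\Mk_{j+1}(c)$ are old for the same reason, and (c)
follows.

(1) By construction, $S\subseteq S_j^{h'}(\bar r)$. Conversely, consider
witnesses for $\Row_j(\bar r;\bar t)$ in $h'$. The marked path
$\bar x_1\ldots\bar x_K$ leads to $r$. By (a) and (b), it is the short list of
some $\rho$, so $\bar x_i=\bar\alpha_{\rho i}$. Consider the path
$\bar y\bar z$ for the index $i$. It does not start at the head of a short
list, since $m+4K>4K$ and $r$ is unallocated. It does not start at an old
element, by (a) and Lemma~\ref{lem:link}(3). So it is a long list, and by
\eqref{eq:match} it is the one for $(\rho,i)$. Thus $\bar t=\rho$.

(2) Consider witnesses for $\Row_{j+1}(\bar q;\bar t)$ in $h'$. The path
$\bar x_1\ldots\bar x_K$ reaches an old element after $4K$ steps. No path from
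the head of a new list does so. Hence this path starts at an old element, and
every $\bar x_i$ is old. As in (1), no path $\bar y\bar z$ starts at the head
of a short list. It is not a long list either, by Lemma~\ref{lem:link}(3),
since $\bar x_i$ and $\bar q$ are old. So all the witnessing paths start at
old elements. By (a) and (c), they witness $\Row_j(\bar q;\bar t)$ in $h$.
\end{proof}

\section{Translation from $\WSO(\cM)$ into $\SL(\cM)$}\label{sec:wso}

In this section we represent finite relations by tables that cannot grow
without an error. We use them to translate weak second-order logic, and then
we characterize the structures over which validity is decidable.

Suppose that $\cM$ has the finite cover property, and fix $\psi(x;\bar y)$
with no cover bound. Let $\ell\ge1$ and $K=|\bar y|+\ell+3$. We write a row in
$M^K$ as $(a,\bar b,e,e',\bar t)$, where $|\bar b|=|\bar y|$ and
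$|\bar t|=\ell$.

\begin{defi}[Sealed table]
A \emph{table} is a finite set $S$ of rows. It \emph{denotes} the relation
consisting of the parts $\bar t$ of its rows with $e=e'$. It is
\emph{complete} if its parts $\bar b$ form a cover for $\psi$. A \emph{clash}
is a pair of distinct rows $(a_1,\bar b_1,\ldots)$ and $(a_2,\bar b_2,\ldots)$
with $\psi(a_1;\bar b_2)$. A table is \emph{sealed} if it is complete and has
no clash.
\end{defi}

\begin{lem}\label{lem:seal}
\begin{enumerate}
\item If $S\subseteq S'$ are tables, $S$ is complete and $S'$ has no clash,
then $S=S'$.
\item Every finite $R\subseteq M^\ell$ is denoted by a sealed table.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The first entry of a row of $S'$ is covered by some row of $S$. As there
is no clash, the two rows are equal.

(2) Since $\psi$ has no cover bound, there is an inclusion-minimal cover
$\{\bar b_1,\dots,\bar b_n\}$ of size $n\ge|R|$. By minimality, there are
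$a_1,\dots,a_n$ such that $\psi(a_i;\bar b_j)$ holds exactly when $i=j$.
Extend each $(a_i,\bar b_i)$ to one row. In $|R|$ of these rows, take $e=e'$
and list the members of $R$. In the others, take $e\ne e'$.
\end{proof}

Let $A$ be a formula of $\WSO(\cM)$ without free relation variables, written
with $\neg,\wedge,\forall x$ and $\forall X$. By repeating the last argument
of atoms, we may assume that all its relation variables have the same arity
$\ell$. Let $\delta$ be the nesting depth of its relation quantifiers. After
renaming, the variable bound at depth $i$ is $X_i$.

\begin{defi}[Translation $(\cdot)^\bullet$]
Take disjoint tuples $\bar r_1,\dots,\bar r_\delta$ of fresh variables for
handles. For $0\le n\le\delta$, put
\begin{align*}
\Cov(\bar r)&\equiv\forall x\exists\rho\,
 \bigl(\Row_\delta(\bar r;\rho)\wedge\psi(x;\bar b)\bigr),\\
\Err_n&\equiv\bigvee_{1\le i\le n}\exists\rho_1\rho_2\,
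 \bigl(\Row_n(\bar r_i;\rho_1)\wedge\Row_n(\bar r_i;\rho_2)\wedge
 \rho_1\ne\rho_2\wedge\psi(a_1;\bar b_2)\bigr).
\end{align*}
Here $\rho=(a,\bar b,\ldots)$ and $\rho_j=(a_j,\bar b_j,\ldots)$ are
$K$-tuples of variables, and $\Err_0$ is $\bot$. For a subformula $B$ of $A$
in the scope of exactly $n$ relation quantifiers, define $B^n$ by
\begin{align*}
P^n&\equiv P,&
(X_i(\bar t))^n&\equiv\exists a\bar be\,\Row_\delta(\bar r_i;a,\bar b,e,e,\bar t),\\
(B\wedge C)^n&\equiv B^n\wedge C^n,&
(\neg B)^n&\equiv B^n\to\Err_n,\\
(\forall xB)^n&\equiv\forall xB^n,&
(\forall X_{n+1}B)^n&\equiv\forall\bar r_{n+1}
 \bigl(\Cov(\bar r_{n+1})\to B^{n+1}\vee\Err_{n+1}\bigr).
\end{align*}
Finally, $A^\bullet$ is the plain formula $A^0$.
\end{defi}

Call $(\sigma,h)$ \emph{$n$-good} if it forces $\Cov(\bar r_i)$ for
$1\le i\le n$ and does not force $\Err_n$. This means that each
$S^h_\delta(\sigma(\bar r_i))$ is complete and each $S^h_n(\sigma(\bar r_i))$
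has no clash. Let $R_i(\sigma,h)$ be the relation denoted by
$S^h_\delta(\sigma(\bar r_i))$. The next lemma shows that the translation
behaves classically at good pairs.

\begin{lem}\label{lem:correct}
Let $B$ be a subformula of $A$ in the scope of exactly $n$ relation
quantifiers, and let $(\sigma,h)$ be $n$-good. Then $\sigma,h\Vdash B^n$ if
and only if $B$ is true in $\cM$ under $\sigma$ and $X_i:=R_i(\sigma,h)$ for
$i\le n$.
\end{lem}

\begin{proof}
We first note that the relations are \emph{stable}. Suppose that
$(\sigma',h')$ is $n'$-good, where $n\le n'\le\delta$, $h'\supseteq h$, and
$\sigma'$ agrees with $\sigma$ on $\bar r_1,\dots,\bar r_n$. For $i\le n$ and
$\bar r=\sigma(\bar r_i)$, we have
\[
S^h_\delta(\bar r)\subseteq S^{h'}_\delta(\bar r)\subseteq S^{h'}_{n'}(\bar r).
\]
The first table is complete and the last has no clash. By
Lemma~\ref{lem:seal}(1) all three are equal, so
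$R_i(\sigma',h')=R_i(\sigma,h)$.

We now use induction on $B$. The cases of atoms, $\wedge$ and $\forall x$
follow directly from the definitions.

\emph{Case 1: $B\equiv\neg C$.} If $C$ is true, then $h$ forces $C^n$ but not
$\Err_n$, so it does not force $B^n$. Suppose that $C$ is false, and let
$h'\supseteq h$ not force $\Err_n$. Then $(\sigma,h')$ is $n$-good. By
stability and the induction hypothesis, $h'$ does not force $C^n$. Hence
$h\Vdash B^n$.

\emph{Case 2: $B\equiv\forall X_{n+1}C$, and $B$ is true.} Let $\sigma'$
differ from $\sigma$ only on $\bar r_{n+1}$. Let $h'\supseteq h$ force
$\Cov(\bar r_{n+1})$ but not $\Err_{n+1}$ under $\sigma'$. Then $(\sigma',h')$
is $(n+1)$-good. Its first $n$ relations are unchanged and its last relation
is finite, so $C$ is true of them. By the induction hypothesis,
$\sigma',h'\Vdash C^{n+1}$. Hence $\sigma,h\Vdash B^n$.

\emph{Case 3: $B\equiv\forall X_{n+1}C$, and $B$ is false.} Let $R$ be a
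finite relation that falsifies $C$, and let $S$ be a sealed table denoting
$R$. Apply Lemma~\ref{lem:write}, with $F$ the set of entries of
$\sigma(\bar r_1),\dots,\sigma(\bar r_n)$, to obtain $h'$ and $\bar r$. Put
$\sigma'=\sigma[\bar r_{n+1}:=\bar r]$. We have
$S^{h'}_{n+1}(\bar r)=S^{h'}_\delta(\bar r)=S$. For $i\le n$, the table
$S^{h'}_{n+1}(\sigma(\bar r_i))$ is contained in $S^h_n(\sigma(\bar r_i))$,
so it has no clash. Thus $(\sigma',h')$ is $(n+1)$-good, and its relations are
the previous ones followed by $R$. It forces $\Cov(\bar r_{n+1})$ and does not
force $\Err_{n+1}$. By the induction hypothesis, it does not force $C^{n+1}$.
Hence $\sigma,h\not\Vdash B^n$.
\end{proof}

We obtain the second half of the dichotomy.

\begin{thm}\label{thm:wso}
Suppose that $\cM$ has the finite cover property.
\begin{enumerate}
\item From a formula $A$ of $\WSO(\cM)$ without free relation variables, one
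can compute a plain formula $A^\bullet$ such that, for all $\sigma$ and $h$,
$\sigma,h\Vdash A^\bullet$ if and only if $A$ is true under $\sigma$.
\item Validity in $\SL(\cM)$, validity of plain formulas, and the $\WSO$
theory of $\cM$ are many-one equivalent. True arithmetic reduces to them, and
it is equivalent to them if $\cM$ is a computable structure.
\item Some plain formula is equivalent to no finite disjunction of symbolic
heaps.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Every pair $(\sigma,h)$ is $0$-good, so Lemma~\ref{lem:correct} applies.
The translation uses only the fixed formulas $\psi$ and $L$. The tuple
$\bar p$ does not occur in it.

(2) The forcing clauses translate $\SL(\cM)$ into $\WSO(\cM)$, with heaps as
finite binary relations. Part (1) gives the reverse reduction. The reduction
from true arithmetic was noted in Section~\ref{sec:covers}. For a computable
structure, coding finite relations by numbers reduces its $\WSO$ theory to
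true arithmetic.

(3) A finite disjunction of symbolic heaps has a width, so it suffices to show
that $\Cov(\bar r)$ has none. Write a sealed table $S$ by
Lemma~\ref{lem:write}. If a subheap $g$ of the resulting heap forces
$\Cov(\bar r)$, then $S^g_\delta(\bar r)=S$ by Lemma~\ref{lem:seal}(1). Hence
$|g|^K\ge|S|$, and $|S|$ can be arbitrarily large.
\end{proof}

Over the ordered natural numbers, this gives a representation theorem like
that of \cite{IT26}, without the restriction to $\Pi^0_1$ formulas.

\begin{cor}\label{cor:PA}
From any formula $A$ of Peano arithmetic one can compute a plain formula $A'$
over $(\bN,\le)$ such that, for all $\sigma$ and $h$, $\sigma,h\Vdash A'$ if
and only if $A$ is true in the standard model under $\sigma$.
\end{cor}

\begin{proof}
Zero and successor are definable from $\le$. We have $x+y=z$ if and only if
$x\le z$ and there is a bijection from $[0,y)$ to $[x,z)$. We have
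$x\times y=z$ if and only if there is a bijection from $[0,x)\times[0,y)$ to
$[0,z)$. Both conditions are expressible in $\WSO(\bN,\le)$. Now use
Example~\ref{ex:fcp} and Theorem~\ref{thm:wso}(1).
\end{proof}

Under the classical semantics, validity of plain formulas over $(\bN,\le)$ is
$\Pi^0_1$, because truth in all heaps of a given size is expressed by a
sentence of a decidable theory. So the corollary has no classical counterpart.

We now drop the assumption that $\cM$ has the finite cover property, and show
that the conditions for decidability in Theorem~\ref{thm:nf} are necessary.

\begin{thm}\label{thm:criterion}
For every infinite structure $\cM$ in a computable language, the following are
equivalent.
\begin{enumerate}
\item Validity in $\SL(\cM)$ is decidable.
\item Validity of plain formulas over $\cM$ is decidable.
\item $\cM$ has a decidable theory and computable cover bounds.
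\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:nf} shows that (3) implies (1), and (1) clearly implies (2).
Assume (2). The theory of $\cM$ is decidable because pure sentences are plain.
By Theorem~\ref{thm:wso}(2), every $\psi(x;\bar y)$ has a cover bound. We must
compute one. By adding a dummy variable, we may assume $k=|\bar y|\ge1$. The
case distinction below depends only on $\cM$.

\emph{Case 1: some pure formula has no base.} Use Definition~\ref{def:read}
with $K=k$. By Lemma~\ref{lem:write}(1), the sets $S^h_0(\bar r)$ are exactly
the finite subsets of $M^k$. Therefore $N$ is a cover bound for $\psi$ if and
only if the plain formula
\[
\forall x\exists\bar y\,\bigl(\Row_0(\bar r;\bar y)\wedge\psi(x;\bar y)\bigr)\to
\exists\bar y_1\ldots\bar y_N\Bigl(\bigwedge_i\Row_0(\bar r;\bar y_i)\wedge
\forall x\bigvee_i\psi(x;\bar y_i)\Bigr)
\]
is valid. We search for such an $N$.

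\emph{Case 2: every pure formula has a base.} For pure $\pi$, a heap forces
$\neg\forall v(\pi(v)\to\exists z\,v\hra z)$ if and only if no extension
allocates all solutions of $\pi$. This holds if and only if $\pi$ has
infinitely many solutions. The statements that $\{g_1,\dots,g_n\}$ is a base
for $\psi$, and that $u\sim_{\{g_1,\dots,g_n\}}v$, are pure. So for each $n$
we can write a plain sentence that is valid if and only if some set
$\{g_1,\dots,g_n\}$ is a proper base for $\psi$. We search for such an $n$. By
Lemma~\ref{lem:base}, the search terminates and $n+(k+1)2^{n^k}$ is a cover
bound.
\end{proof}

\section{$\Tower$-completeness of validity in $\SLN$}\label{sec:tower}

We return to $\cS=(\bN,0,s)$ and determine the complexity of validity. The
class $\Tower$ consists of the problems solvable in time bounded by a tower of
exponentials whose height is an elementary function of the input length.
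Hardness refers to elementary many-one reductions \cite{Sch16}.

For the upper bound, we need cover bounds that are elementary even when the
number of variables is part of the input. The next lemma provides them in
place of Lemma~\ref{lem:tuples}.

\begin{lem}\label{lem:succ}
There is a polynomial $p$ such that $2^{2^{p(n)}}$ is a cover bound over $\cS$
for every pure $\psi(\bar x;\bar y)$ with $|\psi|,|\bar x|,|\bar y|\le n$.
\end{lem}

\begin{proof}
Let $m=|\bar x|$, $k=|\bar y|$ and $d=n2^n$. The formula $\psi$ is equivalent
to a Boolean combination of atoms $v=v'+c$, where $v,v'$ are variables or $0$,
and $c$ is an integer with $|c|\le d$. Indeed, consider eliminating
$\exists v$ from a conjunction of literals, after evaluating the atoms
$v=v+c$. If there is an equation $v=v'+c$, we substitute it and exclude the
values of $v'$ with $v'+c<0$. If there is none, we delete the disequations
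containing $v$. Each quantifier at most doubles the largest constant.

Let $P\subseteq\bN$ be finite and let $\bar a\in\bN^m$. Call an index $i$
\emph{anchored at $P$} if $a_i$ is joined to an element of $P$ by a chain of
entries of $\bar a$, with steps of size at most $d$. Such an entry is within
$md$ of $P$. The \emph{$P$-pattern} of $\bar a$ consists of the anchored
indices, the entries at these indices, and the true equations $a_i=a_j+c$ with
$|c|\le d$. The number of $P$-patterns is at most
$((2md+1)|P|+1)^m(2d+2)^{m^2}$.

Given a cover $Y$, we construct
$\emptyset=Y_0\subseteq\dots\subseteq Y_{m+1}\subseteq Y$. Let $P_t$ consist
of $0$ and the entries of the tuples in $Y_t$. For each $P_t$-pattern that
occurs, choose a tuple $\bar a'$ with this pattern whose unanchored entries
exceed $0$ and all entries of $Y$ by more than $d$. This is possible because
adding a large common constant to the unanchored entries preserves the
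pattern. Choose $\bar b\in Y$ with $\psi(\bar a';\bar b)$. Let $Y_{t+1}$
consist of $Y_t$ and all these tuples $\bar b$.

We claim that $Y_{m+1}$ is a cover. Let $\bar a\in\bN^m$. The set of indices
anchored at $P_t$ grows with $t$, so for some $t\le m$ it is the same for
$P_t$ and $P_{t+1}$. Let $\bar a'$ and $\bar b$ be the tuples chosen for the
$P_t$-pattern of $\bar a$. The tuples $\bar a$ and $\bar a'$ have the same
anchored entries and satisfy the same internal equations. The unanchored
entries of both are more than $d$ away from $0$ and from the entries of
$\bar b$. So $\bar a\bar b$ and $\bar a'\bar b$ satisfy the same atoms, and
$\psi(\bar a;\bar b)$ holds.

Finally,
\[
|Y_{t+1}|\le|Y_t|+\bigl((2md+1)(k|Y_t|+1)+1\bigr)^m(2d+2)^{m^2}.
\]
Thus $\log(|Y_{t+1}|+2)\le n\log(|Y_t|+2)+O(n^3)$, and $m+1\le n+1$ iterations
give the stated bound.
\end{proof}

\begin{prop}\label{prop:upper}
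Validity in $\SL(\cS)$ belongs to $\Tower$.
\end{prop}

\begin{proof}
Follow the proof of Lemma~\ref{lem:width}, using the bounds of
Lemma~\ref{lem:succ}. Let $W$ bound the widths of the proper subformulas of
$A$. The construction of $A^{[n]}$ visits each subformula once and uses
$n'$-codes with $n'\le n+|A|W$. So the length of $A^{[n]}$ is polynomial in
$n+|A|+W$, and $w(A)$ is at most doubly exponential in a polynomial of
$|A|+W$. By induction, all widths and the length of $A^{[0]}$ are bounded by a
tower of height $O(|A|)$. The sentence $\forall\bar z\,A^{[0]}$ belongs to
Presburger arithmetic, which is decidable in elementary time \cite{Opp78}.
\end{proof}

For the lower bound, let $\mathbb D_0=\{0,1\}$ and
$\mathbb D_{i+1}=\mathcal P(\mathbb D_i)$. The language $\Omega$ has variables
$x^i$ ranging over $\mathbb D_i$, constants $0,1$ of type $0$, membership
atoms between consecutive types, and classical connectives and quantifiers. We
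use the following fact: \emph{truth of $\Omega$-sentences is $\Tower$-hard}.
It goes back to Meyer and Statman \cite{Sta79}, and the generic reduction from
Turing machines is given in \cite{Mai92}.

As in \cite{IT26}, we store data in consecutive cells. For $i\ge1$ and
$\epsilon\in\{0,1\}$, put
\[
\In_i^\epsilon(x,y)\equiv\exists a\,
\bigl(a\hra\overline{2i+\epsilon}\wedge s(a)\hra x\wedge s(s(a))\hra y\bigr).
\]
A forced instance of this formula is a \emph{record of level $i$}. It stands
for $x\in y$ if $\epsilon=1$, and for $x\notin y$ if $\epsilon=0$. A heap has
finitely many records. Any one record can be added without creating others, by
placing three cells beyond the heap after a gap.

Consequently, if a plain formula is built from pure formulas and the
$\In^\epsilon_l$ with $l\le i$, then whether it is forced depends only on the
records of level at most $i$. This follows by induction on the formula. For
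implication, if two heaps have the same such records, then every extension of
one is matched by an extension of the other. We call this property
\emph{independence}.

\begin{defi}[Full heap]
Let $D_0(x)\equiv x=0\vee x=\overline1$, $E_0\equiv\bot$ and $U_0\equiv\top$.
For $i\ge1$, let
\begin{align*}
\Eq_i(y,z)&\equiv\forall x\Bigl(D_{i-1}(x)\to E_{i-1}\vee
 \bigvee_{\epsilon}\bigl(\In_i^\epsilon(x,y)\wedge\In_i^\epsilon(x,z)\bigr)\Bigr),\\
D_i(y)&\equiv\Eq_i(y,y),\\
E_i&\equiv E_{i-1}\vee\exists xy\,\bigl(\In_i^0(x,y)\wedge\In_i^1(x,y)\bigr)
 \vee\exists yz\,\bigl(y\ne z\wedge\Eq_i(y,z)\bigr),\\
U_i&\equiv U_{i-1}\wedge\forall y\,\bigl(D_i(y)\vee(D_i(y)\to E_i)\bigr).
\end{align*}
A heap is \emph{$i$-full} if it forces $U_i$ but not $E_i$. It is
\emph{$i$-consistent} if it does not force
$\exists xy(\In_i^0(x,y)\wedge\In_i^1(x,y))$. Put
$D_i^h=\{y:h\Vdash D_i(y)\}$. For $i\ge1$, define
$\nu_i^h:D_i^h\to\mathcal P(D_{i-1}^h)$ by
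$\nu_i^h(y)=\{x\in D_{i-1}^h:h\Vdash\In_i^1(x,y)\}$.
\end{defi}

The next lemma says that an $i$-full heap has exactly one name for each member
of $\mathbb D_i$.

\begin{lem}\label{lem:full}
\begin{enumerate}
\item For $i\ge1$, a heap $h$ is $i$-full if and only if it is $(i-1)$-full
and $i$-consistent, and $\nu_i^h$ is a bijection.
\item If $h\subseteq h'$ are both $i$-full, then $D_i^h=D_i^{h'}$.
\item There is an $i$-full heap with no record of level greater than $i$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $i$. The case $i=0$ is clear. Let $i\ge1$. An $i$-full
heap is $(i-1)$-full, so let $h$ be $(i-1)$-full. By the induction hypothesis,
$D_{i-1}^h$ is finite and nonempty, and it is the same in every extension that
does not force $E_{i-1}$. Hence $h\Vdash\Eq_i(y,z)$ if and only if, for each
$x\in D^h_{i-1}$, there is $\epsilon$ such that $\In_i^\epsilon(x,y)$ and
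$\In_i^\epsilon(x,z)$ are records of $h$. It follows that $h\not\Vdash E_i$ if
and only if $h$ is $i$-consistent and $\nu_i^h$ is injective. Assume that
these conditions hold.

Suppose that $\nu_i^h$ is surjective, and let $h'\supseteq h$ not force $E_i$.
Then $h'$ is $(i-1)$-full and $i$-consistent, and $\nu_i^{h'}$ is an injective
extension of $\nu_i^h$ with the same codomain. So $D_i^{h'}=D_i^h$. As $h'$
was arbitrary, $h\Vdash U_i$.

Suppose instead that $\nu_i^h$ misses a set $Z\subseteq D_{i-1}^h$. Choose $y$
occurring in no record, so that $y\notin D_i^h$. Add the records
$\In_i^1(x,y)$ for $x\in Z$ and $\In_i^0(x,y)$ for
$x\in D_{i-1}^h\setminus Z$. By independence, the new heap is $(i-1)$-full. It
forces $D_i(y)$ but not $E_i$. Hence $h\not\Vdash U_i$.

These two cases prove (1) and (2). For (3), start from the heap given by (3)
for $i-1$, and add a name for each subset as in the second case.
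\end{proof}

\begin{prop}\label{prop:lower}
Intuitionistic validity in $\SLN$ is $\Tower$-hard.
\end{prop}

\begin{proof}
Let $\varphi$ be an $\Omega$-sentence in negation normal form whose types are
at most $n$. Define $\varphi'$ by keeping $\wedge$ and $\vee$, reading the
constants as numerals, and putting
\begin{align*}
(x\in y^i)'&\equiv\In_i^1(x,y),&
(\exists x^iB)'&\equiv\exists x\,(D_i(x)\wedge B'),\\
(x\notin y^i)'&\equiv\In_i^0(x,y),&
(\forall x^iB)'&\equiv\forall x\,(D_i(x)\to E_n\vee B').
\end{align*}
In an $n$-full heap $h$, the bijections $\nu_i^h$ identify $D_i^h$ with
$\mathbb D_i$ for $i\le n$. Under this identification, $\In_i^1$ is membership
and $\In_i^0$ is non-membership. An extension of $h$ that does not force $E_n$
is again $n$-full. By Lemma~\ref{lem:full}, it has the same names and the same
identification. Induction on subformulas, with variables of type $i$ taking
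values in $D_i^h$, therefore shows that an $n$-full heap forces $\varphi'$ if
and only if $\varphi$ is true.

The formula $U_n\to E_n\vee\varphi'$ is valid if and only if every $n$-full
heap forces $\varphi'$. Such heaps exist, so this holds if and only if
$\varphi$ is true. The formula can be constructed in time
$2^{O(n)}|\varphi|^{O(1)}$, so the reduction is elementary.
\end{proof}

\begin{thm}\label{thm:tower}
Under the intuitionistic semantics, validity in $\SLN$ is $\Tower$-complete,
and so is validity in its extension $\SL(\cS)$ by $*$ and $\wand$.
\end{thm}

\begin{proof}
Combine Propositions~\ref{prop:upper} and~\ref{prop:lower}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The encoding of arithmetic by points-to, zero and successor depends on
classical connectives. With intuitionistic connectives, the same vocabulary
gives a decidable, $\Tower$-complete logic, even with both separating
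connectives. Over an arbitrary infinite structure, the finite cover property
determines whether formulas reduce to symbolic heaps or express all of weak
second-order logic. Addition on the integers falls on the first side, and
every infinite linear order falls on the second.

We have not treated inductive predicates. A list predicate has no width, so
Section~\ref{sec:nf} does not apply to it. We also leave open the exact
complexity of intuitionistic $\SLN$ when the nesting depth of implications is
fixed.

\end{document}
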